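\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\merr}{\mathrm{err}^{(\rho)}}
\newcommand{\disp}{\mathrm{disp}^{(\rho)}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\hRad}{\widehat{\mathfrak{R}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\eps}{\varepsilon}

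\title{Capacity-Free Margin Bounds with Optimal Coefficients\\ for Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the empirical margin disparity discrepancy (MDD) controls the target error in unsupervised domain adaptation with $k$ classes. \citet{mdd} bound this error by $r+d+\lambda$ plus three Rademacher complexities, where $r$ is the empirical source margin loss, $d$ the empirical MDD and $\lambda$ the ideal joint loss. We prove that $3r+2d+\lambda$ is a valid bound with no capacity term at all. Up to the usual confidence terms, it holds for an arbitrary class of scoring functions and simultaneously for all its members, including those fitted to the target sample. The bound improves to $2r+2d+\lambda$ if the target sample is much larger than the source sample, or if one adds a complexity of the scores that is dimension-free for kernel classes. It improves to $r+d+\lambda$ if one keeps just one of the three original complexities, divided by $2k$. This last form strengthens the original theorem term by term. Matching lower bounds show that every coefficient is optimal in each of these regimes. We also give a capacity-free fast rate, which covers localized and KL-based discrepancies, and a bound for learned features.
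\end{abstract}

\section{Introduction}

In unsupervised domain adaptation, a classifier is built from labeled source data and unlabeled target data, and is then used on the target distribution. There are no target labels to validate it with, so one relies on bounds whose main terms can be computed from the two samples. The same samples are used for training. The bounds must therefore hold uniformly over the classifiers that the learner might return.

The bounds of \citet{bendavid} and \citet{mansour} combine the source error, a discrepancy between the domains, and a term measuring whether one hypothesis can serve both. \citet{mdd} carried this scheme over to multiclass scoring functions. Their margin disparity discrepancy (MDD) compares the classifier with a single adversarial auxiliary classifier, and it has become a standard training objective. Later work localized the discrepancy or replaced it by variational $f$-divergences \citep{localized,acuna,wangmao}.

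All these bounds pay for uniformity with a VC dimension or a Rademacher complexity. For MDD the complexity involves the labelings that the class can produce. These do not change when the scores are scaled down, so a norm constraint does not control them. As a result the MDD bound is vacuous even for a ball of Gaussian-kernel classifiers, for which supervised margin bounds work well \citep{kp}.

This paper determines how much capacity control MDD needs. We show that it needs none if the source loss is counted three times and the discrepancy twice. The reason is that the supremum defining MDD already examines the hypothesis that transfers worst. We then identify what each kind of capacity control buys, and prove that the resulting coefficients cannot be lowered. The discrepancy and the ideal joint loss in our main theorem are exactly those of \citet{mdd}, and it implies their Theorem~3.7.

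\section{Preliminaries}

We use the setting and notation of \citet{mdd}.

\subsection{Learning Setup}

Let $\Y=\{1,\dots,k\}$ with $k\ge2$, and let $P$ and $Q$ be the source and target distributions on $\X\times\Y$. The learner sees a labeled i.i.d.\ sample $\hP=\{(x_i^s,y_i^s)\}_{i=1}^n$ from $P$ and an independent unlabeled i.i.d.\ sample $\hQ=\{x_i^t\}_{i=1}^m$ from $Q$. Samples are identified with their empirical distributions.

Let $\F$ be a class of scoring functions $f:\X\times\Y\to\mathbb R$. Each $f$ predicts $h_f(x)=\arg\max_y f(x,y)$, with ties broken by a fixed rule. We put $\Hc=\{h_f:f\in\F\}$ and $\err_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. All suprema below are assumed measurable. \citet{mdd} also assume that $\Hc$ contains a constant classifier and is closed under permutations of $\Y$. Our upper bounds do not use this, and the examples in our lower bounds satisfy it.

For a class $\mathcal A$ of real functions and a sample $z_1,\dots,z_n$ from $D$, the Rademacher complexities are
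\[
\hRad(\mathcal A)=\ex_\sigma\sup_{\varphi\in\mathcal A}\frac1n\sum_{i=1}^n\sigma_i\varphi(z_i),
\qquad \Rad_{n,D}(\mathcal A)=\ex\,\hRad(\mathcal A),
\]
with independent uniform signs $\sigma_i$. They will be applied to
\[
\Pi_1\F=\{x\mapsto f(x,y): f\in\F,\ y\in\Y\},\qquad
\Pi_{\Hc}\F=\{x\mapsto f(x,h(x)): f\in\F,\ h\in\Hc\}.
\]

\subsection{Margin Loss and Margin Disparity}

Fix $\rho>0$, write $t_+=\max\{t,0\}$, and let $\Phi_\rho(t)=\min\{1,(1-t/\rho)_+\}$. The margin and the margin loss are
\[
\rho_f(x,y)=\tfrac12\Big(f(x,y)-\max_{y'\ne y}f(x,y')\Big),\qquad \ell_f(x,y)=\Phi_\rho(\rho_f(x,y)).
\]
The margin error and the margin disparity are
\[
\merr_D(f)=\ex_D\,\ell_f(x,y),\qquad \disp_D(g,f)=\ex_D\,\ell_g(x,h_f(x)).
\]
Since $\ell_f(x,y)=1$ whenever $y\ne h_f(x)$, we have $\err_D(h_f)\le\merr_D(f)$.

Our bounds involve three observable quantities: the source error rate, the source margin loss and the empirical MDD,
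\begin{equation}
e_f=\err_{\hP}(h_f),\qquad r_f=\merr_{\hP}(f),\qquad
d_f=\sup_{g\in\F}\Big(\disp_{\hQ}(g,f)-\disp_{\hP}(g,f)\Big).
\end{equation}
The last one is written $d^{(\rho)}_{f,\F}(\hP,\hQ)$ by \citet{mdd}, and the function $g$ in it is the \emph{auxiliary classifier}. Note that $e_f\le r_f$. The ideal joint loss is
\begin{equation}
\lambda=\min_{g\in\F}\big\{\merr_P(g)+\merr_Q(g)\big\},
\end{equation}
and $f^*$ denotes a fixed minimizer. For $\delta\in(0,1)$ we abbreviate $\eps_n=\sqrt{\log(2/\delta)/(2n)}$, and likewise $\eps_m$.

\section{Theoretical Guarantees}

This section states the upper bounds and then the matching lower bounds. \textbf{\textit{The proofs are collected in Appendices A--C.}}

Theorem~3.7 of \citet{mdd} says that, with probability at least $1-3\delta$, every $f\in\F$ satisfies
\begin{equation}\label{eq:old}
\begin{aligned}
\err_Q(h_f)\le{}& r_f+d_f+\lambda+2\eps_n+\eps_m\\
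&+\frac{2k^2}{\rho}\Rad_{n,P}(\Pi_1\F)+\frac{2k}{\rho}\Rad_{n,P}(\Pi_{\Hc}\F)+\frac{2k}{\rho}\Rad_{m,Q}(\Pi_{\Hc}\F).
\end{aligned}
\end{equation}
Suppose that $\Hc$ almost surely realizes every labeling of the target sample. This is so for a Gaussian-kernel ball of any positive radius when the target inputs have no atoms. Choose $h(x_i^t)$ to maximize $\sigma_if^*(x_i^t,\cdot)$ and put $\nu=\merr_Q(f^*)\le\lambda$. Then
\[
\Rad_{m,Q}(\Pi_{\Hc}\F)\ge\tfrac12\,\ex_Q\big[\max_yf^*(x,y)-\min_yf^*(x,y)\big]\ge\rho(1-\nu).
\]
Since $r_f+d_f\ge0$ by \eqref{eq:self} below, the right side of \eqref{eq:old} is at least $\nu+2k(1-\nu)\ge1$ for all sample sizes. This raises two questions.
\begin{enumerate}
\item Does the empirical MDD control the target error uniformly when only the scores $\Pi_1\F$ have small complexity, or even when nothing is assumed about $\F$?
\item In each case, what are the smallest possible coefficients of $r_f$, $d_f$ and $\lambda$?
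\end{enumerate}

\subsection{Margin Disparity Discrepancy with Two Auxiliary Classifiers}

The proof of \eqref{eq:old} evaluates the supremum in MDD at one auxiliary classifier, the ideal hypothesis $f^*$. We evaluate it at two. Let $E_f=\{i:h_f(x_i^s)\ne y_i^s\}$ be the set of source mistakes of $f$, so that $e_f=|E_f|/n$.

\begin{proposition}\label{prop:two}
For every pair of samples and all $f,g,g'\in\F$,
\begin{align}
\disp_{\hQ}(g,f)&\le r_g+\frac{|E_f\setminus E_g|}{n}+d_f,\label{eq:one}\\
\disp_{\hQ}(g,g')&\le r_g+r_{g'}+e_f+\frac{|E_f\setminus E_g|}{n}+2d_f.\label{eq:two}
\end{align}
\end{proposition}

Taking $g=f$ in \eqref{eq:one} gives
\begin{equation}\label{eq:self}
0\le\disp_{\hQ}(f,f)\le r_f+d_f.
\end{equation}
So the objective $r_f+d_f$ limits the fraction of target points on which $f$ has a small margin, although $d_f$ depends on $f$ only through its predicted labels.

Inequality \eqref{eq:two} with $g'=f^*$ shows that the MDD of any one hypothesis bounds the empirical transfer gap of every hypothesis. To pass from the largest empirical gap to the largest expected gap, we use the following elementary fact. It is familiar from intersection--union tests \citep{berger} and from sample average approximation \citep{mak}.

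\begin{lemma}\label{lem:sup}
Let $(Z_g)_{g\in\G}$ be a nonempty family of random variables, and let $(z_g)_{g\in\G}$ be real numbers that are bounded above. If $\Pr[Z_g\ge z_g]\ge1-\delta$ for each $g$, then $\Pr[\sup_gZ_g\ge\sup_gz_g]\ge1-\delta$.
\end{lemma}

The lemma involves no union bound. We apply it conditionally on the source sample, which makes the numbers $r_g$ constants.

\subsection{Domain Adaptation: Generalization Bounds}

Our main theorem has one remainder term, which is the smallest of four.

\begin{theorem}[\textbf{Generalization Bound}]\label{thm:main}
Let $\F$ be any class of scoring functions. With probability at least $1-3\delta$, every $f\in\F$ satisfies
\begin{equation}\label{eq:main}
\err_Q(h_f)\le e_f+d_f+\lambda+\eps_n+\eps_m+\min\{\Gamma_1,\Gamma_2,\Gamma_3,\Gamma_4\},
\end{equation}
where
\begin{align*}
\Gamma_1&=\frac1\rho\,\Rad_{m,Q}(\Pi_{\Hc}\F),&
\Gamma_2&=\disp_{\hQ}(f,f)+\frac{2k}{\rho}\,\Rad_{m,Q}(\Pi_1\F),\\
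\Gamma_3&=r_f+d_f+\sqrt{\frac{n\log2}{2m}},&
\Gamma_4&=r_f+e_f+d_f.
\end{align*}
\end{theorem}

With $\Gamma_1$, the theorem improves \eqref{eq:old} term by term. Both source complexities are gone, the target complexity is divided by $2k$, and the source margin loss is replaced by the source error rate. With $\Gamma_2$ and \eqref{eq:self}, it gives
\begin{equation}\label{eq:dimfree}
\err_Q(h_f)\le r_f+e_f+2d_f+\lambda+\frac{2k}{\rho}\,\Rad_{m,Q}(\Pi_1\F)+\eps_n+\eps_m,
\end{equation}
in which $\Hc$ does not appear. For the Gaussian-kernel ball of radius $\Lambda$, the complexity term is at most $2k\Lambda/(\rho\sqrt m)$. With $\Gamma_3$ one has the same leading terms for every class, provided $m$ is much larger than $n$. Finally, $\Gamma_4$ gives
\begin{equation}\label{eq:free}
\err_Q(h_f)\le r_f+2e_f+2d_f+\lambda+\eps_n+\eps_m
\end{equation}
for every class and all sample sizes. If $f$ classifies the source sample correctly, then $e_f=0$ and \eqref{eq:free} is \eqref{eq:dimfree} with the complexity term deleted.

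An overly rich class can still make $d_f$ large. What \eqref{eq:free} guarantees is that any harm done by the richness of $\F$ shows up in this observable quantity, even after the learner has minimized it.

The capacity-free bound also has a fast-rate form, which controls the target margin error and allows smaller discrepancies. For $\G\subseteq\F$ and $\gamma\ge1$, let
\[
d_f^{\G,\gamma}=\sup_{g\in\G}\Big(\disp_{\hQ}(g,f)-\gamma\,\disp_{\hP}(g,f)\Big)\le d_f.
\]
The weight $\gamma$ follows the training objective of \citet{mdd}, and the restriction to $\G$ follows \citet{localized}.

\begin{theorem}[\textbf{Capacity-Free Bound with Fast Rate}]\label{thm:fast}
Fix $\gamma\ge1$, let $\G\subseteq\F$ be determined by the source sample, and put $\tau=\max\{\gamma/n,1/m\}\log(1/\delta)$. With probability at least $1-2\delta-\Pr[f^*\notin\G]$, all $f\in\F$ and $g\in\G$ satisfy
\begin{equation}
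\merr_Q(g)\le B+4\sqrt{B\tau}+4\tau,\qquad\text{where } B=\gamma\,(r_g+2e_f+\lambda)+2\big(d_f^{\G,\gamma}\big)_+.
\end{equation}
\end{theorem}

The basic case is $\G=\F$, $\gamma=1$ and $g=f$. The deviation then has the order one would get by testing a single hypothesis on $\min\{n,m\}$ labeled examples.

The theorem also covers discrepancies based on the 0-1 loss, because the scores $2\rho\,\ind[h(x)=y]$ turn margin disparity into disagreement. Taking $\G$ to be a sublevel set of the empirical source error gives the localized disparity discrepancy of \citet{localized}. The empirical KL discrepancy of \citet{wangmao} is
\[
D_{\mathrm{KL}}=\sup_{h'\in\Hc,\ t}\big\{t\,\ex_{\hQ}\ind[h'\ne h_f]-\log\ex_{\hP}\exp(t\,\ind[h'\ne h_f])\big\}.
\]
For a fixed $t>0$ and $\gamma=(\mathrm e^t-1)/t$, the inequality $\log(1+u)\le u$ gives $d_f^{\F,\gamma}\le D_{\mathrm{KL}}/t$. So both discrepancies yield uniform bounds without a VC or Rademacher term, at the cost of larger leading coefficients.

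\subsection{Domain Adaptation: Lower Bounds}

We now show that the coefficients in Theorem~\ref{thm:main} are forced. Let $k=2$ and $\rho=1$, and fix sample sizes $n=n_j$ and $m=m_j$ that both tend to infinity with $j$. A \emph{problem sequence} assigns to each $j$ an input space, a class $\F$ and distributions $P,Q$.

\begin{definition}[\textbf{Admissible Coefficients}]
A triple $(a,b,c)\in[0,\infty)^3$ is admissible for a family of problem sequences if, for each sequence in the family and each $\epsilon>0$,
\[
\Pr\big[\exists f\in\F:\ \err_Q(h_f)>a\,r_f+b\,(d_f)_++c\,\lambda+\epsilon\big]\longrightarrow0.
\]
\end{definition}

The definition allows any vanishing remainder, however slow. A triple that is not admissible cannot be repaired by enlarging the constants in the lower-order terms.

\begin{theorem}[\textbf{Optimal Coefficients}]\label{thm:lower}
For each family below, a triple is admissible if and only if it is coordinatewise at least the triple shown.
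\begin{center}\upshape
\begin{tabular}{llc}
\toprule
&Family of problem sequences&Smallest $(a,b,c)$\\
\midrule
(i)&those with $\Rad_{m,Q}(\Pi_{\Hc}\F)\to0$&$(1,1,1)$\\
(ii)&those with $\Rad_{m,Q}(\Pi_1\F)\to0$&$(2,2,1)$\\
(iii)&all, when $n/m\to0$&$(2,2,1)$\\
(iv)&all, when $n/m\not\to0$&$(3,2,1)$\\
\bottomrule
\end{tabular}
\end{center}
Row (ii) is unchanged if the family is restricted to linear classes $\{x\mapsto w\cdot x:\|w\|_2\le2\}$ on inputs whose norms are bounded independently of $j$.
\end{theorem}

For these linear classes, the complexity of $\Pi_1\F$ vanishes on both domains. Hence \eqref{eq:old} becomes false if $\Pi_{\Hc}\F$ is replaced by $\Pi_1\F$, whatever constants multiply the complexities. In the example, half of the target error is visible on the sample. The other half is hidden by fitting the sample with tiny margins, and no single auxiliary classifier can expose both halves. Rows (iii) and (iv) locate exactly where the source coefficient of a capacity-free bound changes from $2$ to $3$.

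The factors in front of the two complexities are sharp as well.

\begin{proposition}\label{prop:const}
Theorem~\ref{thm:main} fails if the factor $1/\rho$ in $\Gamma_1$ is replaced by $C/\rho$ for a constant $C<1$. For every even $k$, it fails if the factor $2k/\rho$ in $\Gamma_2$ is replaced by $C_k/\rho$ with $C_k<k/8$.
\end{proposition}

\section{Algorithm}

Our bounds apply to the minimax problems of \citet{mdd} as they stand. The results of this section are proved in Appendix~D.

\subsection{Minimax Optimization with Fixed Features}

With fixed features, the learner minimizes $r_f+d_f$ over $\F$. By \eqref{eq:dimfree}, its output competes with the population objective, and $\Hc$ plays no role. Write $d^{(\rho)}_{f,\F}(P,Q)$ for the MDD with $P,Q$ in place of $\hP,\hQ$.

\begin{corollary}\label{cor:oracle}
Let $\hat f$ minimize $r_f+d_f$ over $\F$, and fix $f_0\in\F$. With probability at least $1-5\delta$,
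\begin{align*}
\err_Q(h_{\hat f})\le{}&2\Big(\merr_P(f_0)+d^{(\rho)}_{f_0,\F}(P,Q)\Big)+\lambda\\
&+\frac{4k}{\rho}\Rad_{n,P}(\Pi_1\F)+\frac{6k}{\rho}\Rad_{m,Q}(\Pi_1\F)+5\eps_n+3\eps_m.
\end{align*}
\end{corollary}

\subsection{Minimax Optimization with Learned Features}

The full method also selects a feature extractor $\psi$ from a class $\Psi$, which the main and auxiliary classifiers share. Here $\F$ is a class of scoring functions on the feature space. Let $e_{f,\psi}$, $r_{f,\psi}$, $d_{f,\psi}$ and $\lambda_\psi$ be the quantities of Section~2 for the hypothesis $f\circ\psi$ in the class $\F\circ\psi$. This class now depends on the target sample, so neither \eqref{eq:old} nor \eqref{eq:main} applies directly. Proposition~\ref{prop:two} still does.

\begin{proposition}\label{prop:features}
With probability at least $1-2\delta$, all $\psi\in\Psi$ and $f\in\F$ satisfy
\begin{align*}
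\merr_Q(f\circ\psi)\le{}&r_{f,\psi}+e_{f,\psi}+2d_{f,\psi}+\lambda_\psi+\eps_n+2\eps_m\\
&+\frac{2k}{\rho}\Rad_{n,P}(\Pi_1(\F\circ\Psi))+\frac{4k}{\rho}\Rad_{m,Q}(\Pi_1(\F\circ\Psi)).
\end{align*}
\end{proposition}

Any norm-based complexity estimate for the network can be inserted here. Some dependence on $\Psi$ is unavoidable, because a shared extractor can memorize the target sample (Appendix~D). Like \eqref{eq:old}, all our bounds concern the exact supremum in MDD. We make no claim about how well gradient methods with a surrogate loss approximate it.

\section{Related Work}

\paragraph{Domain Adaptation Theory.}
Discrepancy bounds go back to \citet{bendavid} and \citet{mansour}, and the result closest to ours is that of \citet{mdd}. \citet{mcsd} prove multiclass Rademacher bounds for a different divergence, defined over pairs of scoring functions. \citet{dhouib} bound the target margin violation rate through optimal transport. \citet{localized} and \citet{wangmao} obtain fast rates by localization, with VC and Rademacher terms respectively. \citet{stavropoulos} replaces the discrepancy by a benchmark based on multiaccuracy.

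Two ingredients of our remainders $\Gamma_1$ and $\Gamma_2$ have precedents. \citet{sicilia} compare the domains at the level of the samples in their PAC-Bayesian bounds, and this ordering is what lets us drop the source complexities. \citet{lee} apply a multiclass margin bound to target data labeled by a fixed hypothesis, as we do with $f^*$. The linear dependence on $k$ in that margin bound is due to \citet{kms}.

\paragraph{Bounds without Uniform Convergence.}
On a single domain, \citet{kaariainen} bounds the error of a classifier through its disagreements with other hypotheses on unlabeled data. \citet{bbl} use the maximal discrepancy between two halves of a sample as a complexity penalty. Under distribution shift, \citet{rosenfeld} give a bound with no capacity term for one classifier and one critic, evaluated on held-out data and under an assumption on that critic. Our bounds \eqref{eq:free} and Theorem~\ref{thm:fast} hold for all classifiers at once, on the samples used to train them. We are not aware of an earlier bound of this kind for MDD, or of earlier lower bounds on its coefficients.

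\section{Conclusion}

The empirical margin disparity discrepancy controls the target error of every member of an arbitrary class of scoring functions. Capacity assumptions serve only to lower the coefficients: from $(3,2,1)$ to $(2,2,1)$ when the scores have small complexity, and to $(1,1,1)$ when the complexity that includes the labelings is small. None of these coefficients can be improved.

\appendix

\section{Properties of the Margin Disparity}

\begin{lemma}\label{lem:point}
For all scoring functions $f,g,g'$ and every distribution $D$, including empirical ones,
\begin{enumerate}
\item[(a)] $\disp_D(g,g')\le\disp_D(g,f)+\disp_D(g',f)$;
\item[(b)] $\disp_{\hP}(g,f)\le r_g+|E_f\setminus E_g|/n$;
\item[(c)] $\merr_D(g)\le\disp_D(g,g')+\merr_D(g')$;
\item[(d)] $\err_D(h_f)\le\disp_D(g',f)+\merr_D(g')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $x$ and any labels $u,v$,
\begin{equation}\label{eq:pointwise}
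\ell_g(x,u)\le\ell_g(x,v)+\ind[u\ne v],\qquad \ind[u\ne h_{g'}(x)]\le\ell_{g'}(x,u).
\end{equation}
The first inequality holds because $\ell_g\in[0,1]$. The second holds because a label other than $h_{g'}(x)$ has nonpositive margin under $g'$.

For (a), use the first inequality with $(u,v)=(h_{g'}(x),h_f(x))$ and bound the indicator by $\ell_{g'}(x,h_f(x))$. For (c), use it with $(u,v)=(y,h_{g'}(x))$ and bound the indicator by $\ell_{g'}(x,y)$. For (d), apply the second inequality to both terms on the right of $\ind[h_f\ne y]\le\ind[h_f\ne h_{g'}]+\ind[y\ne h_{g'}]$.

For (b), we claim that $\ell_g(x_i^s,h_f(x_i^s))\le\ell_g(x_i^s,y_i^s)+\ind[i\in E_f\setminus E_g]$ for each $i$. If $i\notin E_f$, the two losses are equal. If $i\in E_g$, the loss on the right is $1$. In the remaining case the indicator is $1$. Averaging over $i$ proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
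By definition, $\disp_{\hQ}(g,f)\le\disp_{\hP}(g,f)+d_f$. Lemma~\ref{lem:point}(b) then gives \eqref{eq:one}. For \eqref{eq:two}, apply Lemma~\ref{lem:point}(a) with $D=\hQ$, use \eqref{eq:one} for both $g$ and $g'$, and note that $|E_f\setminus E_{g'}|/n\le e_f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sup}]
Let $s=\sup_gz_g$. For each $j\ge1$ some $g$ has $z_g\ge s-1/j$, so the event $\{\sup_gZ_g\ge s-1/j\}$ has probability at least $1-\delta$. These events decrease to $\{\sup_gZ_g\ge s\}$.
\end{proof}

\section{Generalization Bounds}

We use the following standard facts. Let $\hat\mu$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$. By Hoeffding's inequality, each of $\hat\mu\le\mu+t$ and $\hat\mu\ge\mu-t$ fails with probability at most $\exp(-2nt^2)$. By the Chernoff and Bernstein inequalities, each of
\begin{equation}\label{eq:bernstein}
\hat\mu\ge\mu-\sqrt{\frac{2\mu\log(1/\delta)}{n}},\qquad
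\hat\mu\le\mu+\sqrt{\frac{2\mu\log(1/\delta)}{n}}+\frac{\log(1/\delta)}{n}
\end{equation}
fails with probability at most $\delta$ \citep[Chapter~2]{blm}.

\begin{lemma}[Theorem 3.3 and Lemmas 5.7 and 9.1 of \citealp{mrt}]\label{lem:standard}
\leavevmode
\begin{enumerate}
\item[(a)] If the functions in $\mathcal A$ take values in $[0,1]$ and $\widehat D$ is a sample of size $n$ from $D$, then $\sup_{\varphi\in\mathcal A}(\ex_D\varphi-\ex_{\widehat D}\varphi)\le2\Rad_{n,D}(\mathcal A)+\eps_n$ with probability at least $1-\delta/2$. The same holds for $\sup_{\varphi\in\mathcal A}(\ex_{\widehat D}\varphi-\ex_D\varphi)$.
\item[(b)] If $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ are $C$-Lipschitz, then $\ex_\sigma\sup_{\varphi\in\mathcal A}\frac1n\sum_i\sigma_i\phi_i(\varphi(z_i))\le C\,\hRad(\mathcal A)$.
\item[(c)] $\hRad(\{\max_j\varphi_j:\varphi_j\in\mathcal A_j\})\le\sum_j\hRad(\mathcal A_j)$ for finitely many classes $\mathcal A_j$.
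\end{enumerate}
\end{lemma}

The first part of the next lemma removes the factor $k$ from \eqref{eq:old}. The second part is the estimate of \citet{kms}, which we rederive for the present normalization of the margin.

\begin{lemma}\label{lem:rad}
On any sample,
\begin{enumerate}
\item[(a)] $\hRad(\{x\mapsto\ell_{f^*}(x,h(x)):h\in\Hc\})\le\frac1{2\rho}\hRad(\Pi_{\Hc}\F)$;
\item[(b)] $\hRad(\{\ell_g:g\in\F\})\le\frac k\rho\hRad(\Pi_1\F)$, for any labels attached to the sample.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s_i$ be the second largest of the $k$ scores $f^*(x_i,\cdot)$, counted with multiplicity, and let $\phi_i(t)=\Phi_\rho((t-s_i)/2)$. Then $\ell_{f^*}(x_i,y)=\phi_i(f^*(x_i,y))$ for every $y$. Indeed, this is the definition when $y=h_{f^*}(x_i)$, and both sides equal $1$ otherwise. Each $\phi_i$ is $1/(2\rho)$-Lipschitz and each $x\mapsto f^*(x,h(x))$ lies in $\Pi_{\Hc}\F$. Apply Lemma~\ref{lem:standard}(b).

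(b) We have
\[
2\min\{\rho_g(x,y),\rho\}=\sum_{u\in\Y}\ind[u=y]\,g(x,u)-\max_{u\in\Y}\big(g(x,u)-2\rho\,\ind[u=y]\big).
\]
As $g$ ranges over $\F$, the sum has complexity at most $k\,\hRad(\Pi_1\F)$, by subadditivity and Lemma~\ref{lem:standard}(b). So does the maximum, by Lemma~\ref{lem:standard}(c), because adding a fixed function does not change $\hRad$. Finally, $\ell_g=\Phi_\rho(\min\{\rho_g,\rho\})$ is a $1/(2\rho)$-Lipschitz function of the left side.
\end{proof}

In the next two proofs, let $\mu=\merr_P(f^*)$ and $\nu=\merr_Q(f^*)$, so that $\lambda=\mu+\nu$. Put
\[
L(g)=\disp_Q(g,f^*),\qquad \widehat L(g)=\disp_{\hQ}(g,f^*).
\]
For fixed $g$, the variable $\widehat L(g)$ is an average of $m$ i.i.d.\ variables in $[0,1]$ with mean $L(g)$, and it is independent of the source sample. By Lemma~\ref{lem:point}(c),
\begin{equation}\label{eq:L}
\err_Q(h_g)\le\merr_Q(g)\le L(g)+\nu.
\end{equation}

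\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use five events, each of probability at least $1-\delta/2$. The first is
\begin{equation}\label{eq:fstar}
r_{f^*}+\nu\le\lambda+\eps_n,
\end{equation}
which follows from Hoeffding's inequality. On this event, \eqref{eq:one} with $g=f^*$ gives, for all $f$,
\begin{equation}\label{eq:first}
\disp_{\hQ}(f^*,f)+\nu\le e_f+d_f+\lambda+\eps_n.
\end{equation}
Each remainder needs one further event.

\emph{The remainder $\Gamma_1$.} By Lemmas~\ref{lem:standard}(a) and~\ref{lem:rad}(a), with probability at least $1-\delta/2$, all $f$ satisfy
\[
\disp_Q(f^*,f)\le\disp_{\hQ}(f^*,f)+\Gamma_1+\eps_m.
\]
Lemma~\ref{lem:point}(d) gives $\err_Q(h_f)\le\disp_Q(f^*,f)+\nu$. Now use \eqref{eq:first}.

\emph{The remainder $\Gamma_2$.} Label the target inputs by $h_{f^*}$. By Lemmas~\ref{lem:standard}(a) and~\ref{lem:rad}(b), with probability at least $1-\delta/2$, all $f$ satisfy
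\[
L(f)\le\widehat L(f)+\frac{2k}{\rho}\Rad_{m,Q}(\Pi_1\F)+\eps_m.
\]
Lemma~\ref{lem:point}(a) gives $\widehat L(f)\le\disp_{\hQ}(f,f)+\disp_{\hQ}(f^*,f)$. Now use \eqref{eq:L} and \eqref{eq:first}.

\emph{The remainder $\Gamma_4$.} Condition on the source sample, and set
\[
Z_g=\widehat L(g)-r_g,\qquad z_g=L(g)-r_g-\eps_m.
\]
The $z_g$ are constants bounded by $1$, and $\Pr[Z_g\ge z_g]\ge1-\delta/2$ by Hoeffding's inequality. By Lemma~\ref{lem:sup}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:gap}
\sup_{g\in\F}\big(L(g)-r_g\big)\le\sup_{g\in\F}\big(\widehat L(g)-r_g\big)+\eps_m.
\end{equation}
This event does not involve $f$. Now take any $f\in\F$. The left side of \eqref{eq:gap} is at least $L(f)-r_f$. By \eqref{eq:two} with $g'=f^*$, the supremum on the right is at most $r_{f^*}+2e_f+2d_f$. Together with \eqref{eq:L} and \eqref{eq:fstar}, this gives \eqref{eq:free}, which is the bound with $\Gamma_4$.

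\emph{The remainder $\Gamma_3$.} Condition on the source sample again. Split $\F$ into the at most $2^n$ nonempty classes $\F_E=\{g:E_g=E\}$. Apply the preceding argument to each class, with $\eps_m$ replaced by
\[
\eps'=\sqrt{\frac{n\log2+\log(2/\delta)}{2m}}\le\sqrt{\frac{n\log2}{2m}}+\eps_m.
\]
Each application fails with probability at most $2^{-n}\delta/2$. So, with probability at least $1-\delta/2$, all $E$ and all $f\in\F_E$ satisfy
\[
L(f)-r_f\le\sup_{g\in\F_E}\big(\widehat L(g)-r_g\big)+\eps'\le r_{f^*}+e_f+2d_f+\eps'.
\]
The last step is \eqref{eq:two}, in which now $E_f\setminus E_g=\emptyset$. Conclude by \eqref{eq:L} and \eqref{eq:fstar}.

The five events hold together with probability at least $1-5\delta/2\ge1-3\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Condition on a source sample for which $f^*\in\G$. By Lemma~\ref{lem:point}(b), all $f\in\F$ and $g\in\G$ satisfy $\disp_{\hQ}(g,f)\le\gamma(r_g+e_f)+d_f^{\G,\gamma}$. Use this for $g$ and for $f^*$ in Lemma~\ref{lem:point}(a). We obtain
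\[
\sup_{g\in\G}\big(\widehat L(g)-\gamma r_g\big)\le\gamma r_{f^*}+2\gamma e_f+2d_f^{\G,\gamma}\qquad\text{for all }f\in\F.
\]
Apply Lemma~\ref{lem:sup} with $Z_g=\widehat L(g)-\gamma r_g$ and $z_g=L(g)-\sqrt{2\tau L(g)}-\gamma r_g$. Its hypothesis holds by the first inequality in \eqref{eq:bernstein}. So, with conditional probability at least $1-\delta$, all $f\in\F$ and $g\in\G$ satisfy
\[
L(g)-\sqrt{2\tau L(g)}\le\gamma r_g+2\gamma e_f+2d_f^{\G,\gamma}+\gamma r_{f^*}.
\]
By the second inequality in \eqref{eq:bernstein}, the source sample satisfies $\gamma r_{f^*}\le\gamma\mu+\sqrt{2\tau\gamma\mu}+\tau$ with probability at least $1-\delta$. Both statements therefore hold with probability at least $1-2\delta-\Pr[f^*\notin\G]$.

Put $Y=L(g)+\nu$. Since $L(g)\le Y$, $\gamma\mu+\nu\le\gamma\lambda$ and $\gamma\mu\le B$, we get
\[
Y-\sqrt{2\tau Y}\le B+\sqrt{2\tau B}+\tau.
\]
Adding $\tau/2$ to both sides shows that $(\sqrt Y-\sqrt{\tau/2})^2\le(\sqrt B+\sqrt{3\tau/2})^2$. As $\sqrt{1/2}+\sqrt{3/2}<2$, it follows that $\sqrt Y\le\sqrt B+2\sqrt\tau$. Square this and use \eqref{eq:L}.
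\end{proof}

\section{Lower Bounds}

In the binary examples the labels are $\pm1$, and a real function $f$ stands for the scores $f(x,y)=yf(x)$. With $\Phi=\Phi_1$ we then have $\ell_f(x,y)=\Phi(yf(x))$. Ties are broken in favor of $+1$. The symbol $o(1)$ denotes a quantity that tends to zero in probability.

In the linear examples, $\X$ is finite and some unit vector $w^*$ has $w^*\cdot x>0$ on $\X$. This gives a constant classifier. For small $\epsilon>0$, the vector $-(w+\epsilon w^*)/2$ reverses all predictions of $w$. So $\Hc$ satisfies the assumptions mentioned in Section~2.1.

\subsection{Coefficient One}\label{app:one}

Let $\X=\{v,v'\}$ be an orthonormal basis of $\mathbb R^2$, let $\F=\{x\mapsto w\cdot x:\|w\|_2\le2\}$, and let $P$ be the point mass at $(v,+1)$. In each of the following cases $Q$ is a point mass, so both target complexities are at most $2/\sqrt m$. In each case the hypothesis $f$ given by $w$ has target error $1$.
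\begin{itemize}
\item If $Q=P$ and $w=-v$, then $r_f=1$ and $d_f=\lambda=0$.
\item If $Q$ is at $(v',+1)$ and $w=v-v'$, then $d_f\le1$ and $r_f=\lambda=0$.
\item If $Q$ is at $(v,-1)$ and $w=v$, then $\lambda=1$ and $r_f=d_f=0$.
\end{itemize}
Hence $a,b,c\ge1$ is necessary for every family in Theorem~\ref{thm:lower}.

\subsection{Coefficient Two for Linear Classifiers}

\begin{proposition}\label{prop:linear}
Let $0\le\alpha\le\beta\le1/2$ and $0<\eta<1$. There is a problem sequence with $\F=\{x\mapsto w\cdot x:\|w\|_2\le2\}$, inputs of norm at most $7/\eta$ and $\lambda=0$, in which a sample-dependent $f\in\F$ satisfies
\[
r_f=\alpha+o(1),\qquad d_f\le\beta-\alpha+3\eta+o(1),\qquad \err_Q(h_f)\ge2\beta-o(1).
\]
\end{proposition}

\begin{proof}
Let $K=3/\eta$ and $M=m^2$, and let $z_0,\dots,z_M$ be an orthonormal basis of $\mathbb R^{M+1}$. The input space consists of the following points of $\mathbb R\times\mathbb R\times\mathbb R^{M+1}$:
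\[
v_+=(1,K,0),\quad v_-=(-1,K,0),\quad v_0=(0,1,\eta z_0),\quad v_i=(0,2K,\eta z_i)\quad(1\le i\le M).
\]
Their norms are at most $2K+1\le7/\eta$. All labels are $+1$. The source has mass $\alpha$ at $v_0$ and $1-\alpha$ at $v_+$. The target has mass $\beta$ at $v_-$, mass $\beta/M$ at each of $v_1,\dots,v_M$, and mass $1-2\beta$ at $v_+$. The vector $(0,1,0)$ has margin at least $1$ everywhere, so $\lambda=0$.

Set $\xi_i=1$ if $v_i$ occurs in the target sample and $\xi_i=-1$ otherwise. In particular $\xi_0=-1$. Let $f$ have the weight vector
\[
\Big(1,\ 0,\ (M+1)^{-1/2}\textstyle\sum_{i=0}^M\xi_iz_i\Big),
\]
whose norm is $\sqrt2$. Then $f(v_\pm)=\pm1$ and $h_f(v_i)=\xi_i$. Thus $r_f=\hP(v_0)=\alpha+o(1)$ and $\err_Q(h_f)\ge\beta+\beta(1-m/M)$.

It remains to bound $d_f$. Let $g$ have weight vector $w=(w_1,w_2,w_3)$ with $\|w\|_2\le2$, and put $s=w\cdot v_+$ and $t=w\cdot v_-$. Then $|w\cdot v_0-w_2|\le2\eta$, and $|w\cdot v_i-(s+t)|\le2\eta$ for $i\ge1$. Recall that $\Phi$ is $1$-Lipschitz and that $h_f=+1$ on every $v_i$ in the target sample. Replace the empirical masses of $v_+$, $v_-$, $v_0$ and $\{v_1,\dots,v_M\}$ by their expectations. Uniformly in $w$, this gives
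\begin{gather*}
\disp_{\hQ}(g,f)-\disp_{\hP}(g,f)\le\Delta(w)+2\eta+o(1),\\
\Delta(w)=\beta\big[\Phi(-t)+\Phi(s+t)\big]+(\alpha-2\beta)\,\Phi(s)-\alpha\,\Phi(-w_2).
\end{gather*}
We have $\Phi(-t)+\Phi(1+t)=1$ and $\Phi(s+t)-\Phi(1+t)\le\min\{1,(1-s)_+\}=\Phi(s)$. Therefore
\[
\Phi(-t)+\Phi(s+t)\le1+\Phi(s).
\]
If $w_2\ge-\eta$, then $\Phi(-w_2)\ge1-\eta$, and so
\[
\Delta(w)\le\beta+(\alpha-\beta)\Phi(s)-\alpha(1-\eta)\le\beta-\alpha+\eta.
\]
If $w_2<-\eta$, then $Kw_2<-3$ and $|w_1|\le2$, so $s,t<-1$. In this case $\Phi(-t)=0$ and $\Phi(s)=\Phi(s+t)=1$, which gives $\Delta(w)\le\alpha-\beta\le0$. The bound on $d_f$ follows.
\end{proof}

\subsection{Coefficient Three for Arbitrary Classes}

To make \eqref{eq:two} tight, we need a hypothesis that overfits the target sample and whose source mistakes differ substantially from those of all its competitors.

\begin{proposition}\label{prop:three}
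Suppose that $n\ge\kappa m$ for a constant $\kappa>0$, and let $0<\eta<1/2$. There are $\alpha>0$ and a problem sequence with $\lambda=0$ in which, with probability tending to one, some $f\in\F$ satisfies
\[
r_f\le\alpha,\qquad d_f\le o(1),\qquad \err_Q(h_f)\ge3(1-\eta)\alpha.
\]
\end{proposition}

\begin{proof}
\emph{Parameters.} Choose $\alpha\in(0,1/4)$ so small that
\begin{equation}\label{eq:alpha}
\eta\log(1/\alpha)>2+(2/\kappa)\log(1/\eta).
\end{equation}
Put $\beta=(2-\eta)\alpha$, $t=\lfloor\alpha n\rfloor$, $u=\lfloor(1-\eta)t\rfloor$, and
\[
p=2^{-n}\binom nt\eta^{2\alpha m},\qquad q=2^{t-n}\sum_{i=0}^u\binom ni.
\]
For large $n$ we have $\binom nt\ge(n/t)^t$ and $\sum_{i\le u}\binom ni\le(\mathrm en/u)^u$. Hence
\[
\limsup\frac1n\log\frac qp\le\alpha\Big[\log2+(1-\eta)\log\frac{\mathrm e}{1-\eta}-\eta\log\frac1\alpha+\frac2\kappa\log\frac1\eta\Big].
\]
This is negative by \eqref{eq:alpha}, since $x\log(\mathrm e/x)\le1$ for $x>0$. So $q/p\to0$. With $N=\lceil(pq)^{-1/2}\rceil$, we have $Np\to\infty$ and $Nq\to0$.

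\emph{The problem.} Let $\X$ be the disjoint union of two copies $S,T$ of $\{0,1\}^N$ and two points $v_+,v_-$. Write $x[l]$ for the $l$th coordinate of $x\in S\cup T$. All labels are $+1$. The source is uniform on $S$. The target gives mass $\alpha$ to $v_-$, mass $\beta$ to $T$, and the rest to $v_+$. Conditionally on $T$, the coordinates are independent and equal to $1$ with probability $\eta$.

Let $f_0\equiv1$. For $1\le l\le N$, let
\[
f_l(x)=\begin{cases}
-1/n&x\in S,\ x[l]=1,\\
1&x\in S,\ x[l]=0,\\
2x[l]-1&x\in T,\\
\pm1&x=v_\pm.
\end{cases}
\]
Take $\F=\{f_l,\,-f_l/n:0\le l\le N\}$. The functions $-f_l/n$ make $\Hc$ closed under exchanging the labels. We have $\lambda=0$ because of $f_0$. For every $l\ge1$,
\[
\err_Q(h_{f_l})=\alpha+(1-\eta)\beta\ge3(1-\eta)\alpha.
\]

\emph{The hypothesis.} Condition on which target points fall in $T$, at $v_+$ and at $v_-$. Since $\beta<2\alpha$, we may assume that at most $2\alpha m$ of them fall in $T$. For $1\le l\le N$, let \emph{column $l$} be the list of $l$th coordinates of all sample points in $S\cup T$. The columns are i.i.d.

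Call $l$ \emph{good} if $|E_{f_l}|=t$ and $x[l]=1$ for all target points in $T$. This depends only on column $l$ and has probability between $p$ and $1/2$. A good index therefore exists with probability at least $1-\exp(-Np)\to1$. Let $J$ be the first one, and let $f=f_J$. Then $r_f=t/n\le\alpha$.

Condition further on $J$ and on column $J$. Every other column either has its original law, or is conditioned on not being good, an event of probability at least $1/2$. Under the original law, $|E_{f_l}\setminus E_f|$ is binomial with parameters $n-t$ and $1/2$, so it is at most $u$ with probability at most $q$. Thus, with probability at least $1-2Nq\to1$,
\begin{equation}\label{eq:apart}
|E_{f_l}\setminus E_f|>u\qquad\text{for all }l\notin\{0,J\}.
\end{equation}

\emph{The discrepancy.} On the target sample, $h_f=-1$ exactly at $v_-$. We check all auxiliary classifiers.
\begin{itemize}
\item For $f_0$, the target disparity is $\hQ(v_-)=\alpha+o(1)$ and the source disparity is $t/n\to\alpha$.
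\item For $f_J$, the target disparity is $0$.
\item For $f_l$ with $l\notin\{0,J\}$, the target disparity is at most $\hQ(T)=\beta+o(1)$. On the source, the loss is at least $1-1/n$ at each index of $E_f$ and equals $1$ at each index of $E_{f_l}\setminus E_f$. By \eqref{eq:apart}, the source disparity is at least $((1-1/n)t+u)/n\to\beta$.
\item For $-f_l/n$, all scores have absolute value at most $1/n$. The source disparity is then at least $1-1/n$, while the target disparity is at most $1$.
\end{itemize}
These estimates are uniform in $l$, so $d_f\le o(1)$.
\end{proof}

\subsection{Proofs of the Optimality Statements}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For sufficiency, apply Theorem~\ref{thm:main} with $\delta=1/\min\{n,m\}$, and use $e_f\le r_f$, $d_f\le(d_f)_+$ and \eqref{eq:self}. The remainders $\Gamma_1,\dots,\Gamma_4$ give rows (i)--(iv) in this order. The linear classes in the statement have $\Rad_{m,Q}(\Pi_1\F)\le2\sup_x\|x\|_2/\sqrt m$ by the Cauchy--Schwarz inequality, so they belong to row (ii).

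For necessity, Appendix~\ref{app:one} gives $a,b,c\ge1$ in every row. Now let $(a,b,c)$ be admissible for a family containing the linear problems, as in rows (ii)--(iv). Proposition~\ref{prop:linear} gives
\[
2\beta\le a\alpha+b(\beta-\alpha+3\eta)
\]
for all $0\le\alpha\le\beta\le1/2$ and $0<\eta<1$. Fix $\beta>0$ and let $\eta\to0$. The choice $\alpha=\beta$ gives $a\ge2$, and $\alpha=0$ gives $b\ge2$.

In row (iv), there are $\kappa>0$ and a subsequence along which $n\ge\kappa m$. Use Proposition~\ref{prop:three} along this subsequence and arbitrary problems elsewhere. It gives $a\ge3(1-\eta)$ for every $\eta\in(0,1/2)$, so $a\ge3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:const}]
Take $\rho=1$ and $n=m\to\infty$.

For $\Gamma_1$, let $V$ be a set of $m^2$ points and $\X=V\cup\{v_+,v_-\}$, with all labels $+1$. The source is the point mass at $v_+$. The target has mass $1/2$ at $v_-$ and is otherwise uniform on $V$. For $U\subseteq V$, let $f_U$ equal $1$ on $U\cup\{v_+\}$ and $-1$ elsewhere. Let $\F$ consist of the constant $1$, all the $f_U$, and the negatives of these functions.

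Take $f=f_U$, where $U$ is the set of sampled points of $V$. Then $e_f=\lambda=0$ and $\err_Q(h_f)\to1$. An auxiliary classifier that is negative at $v_+$ has source disparity $1$. The constant $1$ has target disparity $\hQ(v_-)$, and each $f_{U'}$ has target disparity at most $\hQ(V)$. So $d_f\le1/2+o(1)$. The functions in $\Pi_{\Hc}\F$ take values $\pm1$. Treating the sample points in $V$ and at $v_-$ separately gives $\Rad_{m,Q}(\Pi_{\Hc}\F)\le1/2+m^{-1/2}$. A bound with factor $C$ would thus imply $1\le1/2+C/2$.

For $\Gamma_2$, we spread the problem of Proposition~\ref{prop:three} over $k$ labels $(z,\sigma)$, where $1\le z\le k/2$ and $\sigma=\pm1$. Give each point $x$ of $T$ an extra coordinate $z(x)$, uniform and independent of the others, and let $z(x)=1$ off $T$. The true label is $(z(x),+1)$. Replace each real function $g$ of the class by the scores
\[
\tilde g(x,(z,\sigma))=2\,(\sigma g(x))_+\,\ind[z=z(x)].
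\]
The margin of $\tilde g$ at $(z(x),\sigma)$ is $\sigma g(x)$, and $g$ never vanishes. So all errors and disparities are unchanged. To close $\Hc$ under permutations, add all label permutations of the $\tilde g$, multiplied by $1/n$. Add also the $k$ functions $(x,y)\mapsto\ind[y=y_0]/n$, which give the constant classifiers. All added functions have margins at most $1/n$, so we still have $d_f\le o(1)$.

Apart from constants of size at most $1/n$, each function in $\Pi_1\F$ is bounded by $2$ and vanishes on $T$ except for one value of $z(x)$. The atoms $v_\pm$ contribute $O(m^{-1/2})$ to the complexity. Therefore
\[
\Rad_{m,Q}(\Pi_1\F)\le2\,\ex\max_z\hQ\{x\in T:z(x)=z\}+o(1)=\frac{4\beta}{k}+o(1)\le\frac{8\alpha}{k}+o(1).
\]
By \eqref{eq:self}, a bound with factor $C_k$ would imply $3(1-\eta)\alpha\le2\alpha+8\alpha C_k/k$. Dividing by $\alpha$ and letting $\eta\to0$ gives $C_k\ge k/8$.
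\end{proof}

\section{Analysis of the Algorithm}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Label the inputs of both domains by the fixed classifier $h_{f_0}$. Apply Lemmas~\ref{lem:standard}(a) and~\ref{lem:rad}(b) once on each domain, and Hoeffding's inequality to $r_{f_0}$. With probability at least $1-3\delta/2$,
\[
r_{f_0}+d_{f_0}\le\merr_P(f_0)+d^{(\rho)}_{f_0,\F}(P,Q)+\frac{2k}{\rho}\big(\Rad_{n,P}(\Pi_1\F)+\Rad_{m,Q}(\Pi_1\F)\big)+2\eps_n+\eps_m.
\]
Insert this in \eqref{eq:dimfree}, using $r_{\hat f}+e_{\hat f}+2d_{\hat f}\le2(r_{\hat f}+d_{\hat f})\le2(r_{f_0}+d_{f_0})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:features}]
Attach the unobserved labels to the target sample, and put
\[
A_P=\frac{2k}{\rho}\Rad_{n,P}(\Pi_1(\F\circ\Psi))+\eps_n,\qquad
A_Q=\frac{2k}{\rho}\Rad_{m,Q}(\Pi_1(\F\circ\Psi))+\eps_m.
\]
By Lemmas~\ref{lem:standard}(a) and~\ref{lem:rad}(b), with probability at least $1-3\delta/2$, all $g\in\F\circ\Psi$ satisfy
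\[
\merr_{\hP}(g)\le\merr_P(g)+A_P,\qquad \big|\merr_{\hQ}(g)-\merr_Q(g)\big|\le A_Q.
\]
Fix $\psi$ and $f$, and let $g'\in\F\circ\psi$ attain $\lambda_\psi$. Use Lemma~\ref{lem:point}(c) on $\hQ$, and then \eqref{eq:two} in the class $\F\circ\psi$, with $f\circ\psi$ in the roles of both $f$ and $g$. This gives
\begin{align*}
\merr_{\hQ}(f\circ\psi)&\le r_{f,\psi}+e_{f,\psi}+2d_{f,\psi}+\merr_{\hP}(g')+\merr_{\hQ}(g')\\
&\le r_{f,\psi}+e_{f,\psi}+2d_{f,\psi}+\lambda_\psi+A_P+A_Q.
\end{align*}
Passing to $\merr_Q(f\circ\psi)$ costs one more $A_Q$.
\end{proof}

Finally, we show that the dependence on $\Psi$ cannot be removed. Let $P$ be the point mass at $0$ and $Q$ be uniform on $\{1,\dots,m^2\}$, with all labels $+1$. Let $\Psi$ consist of all maps into $\{0,1\}$, and $\F$ of all $\pm\rho$-valued functions on $\{0,1\}$. Choose $\psi$ to vanish exactly on the two samples, and let $f(0)=\rho$ and $f(1)=-\rho$. Then $r_{f,\psi}=d_{f,\psi}=\lambda_\psi=0$, while the target error is at least $1-1/m$.

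\end{document}
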